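\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{\LARGE\bf Robust leader--follower density control on the circle without sensing the followers: the optimal $\mathcal L^2$ error has order $M^{-1/8}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust leader--follower schemes regulate the density of a population by measuring it, and their guarantees concern the population as a whole. We determine what can be achieved when the followers are not observed, or when each follower must be distributed according to the target. We use the model of Salzano, Maffettone and di Bernardo: Brownian followers on the circle, subject to arbitrary bounded drift perturbations, are repelled through an exponential kernel by leaders of total mass $M$ and unrestricted speed. For every positive Lipschitz target and $1<p<\infty$, the best worst-case long-time error in $\mathcal L^p$ has order $M^{-1/(4p)}$ as $M\to\infty$. In $\mathcal L^\infty$ it does not tend to zero. A periodic open-loop motion attains the optimal order. In the mean-field model, no density feedback improves this order for individual followers. Nearly empty regions are unavoidable: if all follower densities must stay above a fixed positive level, the $\mathcal L^2$ error is at least of order $M^{-1/16}$ and the $\mathcal L^3$ error does not tend to zero.
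\end{abstract}

\section{Introduction}

A large group of agents is often steered by prescribing its spatial density. Continuification does this by designing a control for a partial differential equation and then converting it into agent inputs \cite{nikitin,review}. When only some agents can be actuated, these leaders must produce the required velocity field through their interaction with the followers. Their total mass $M$ then limits what can be done.

For unperturbed followers, feasibility conditions on $M$ and a feedforward solution were given in \cite{leader}. Unknown bounded perturbations were considered in \cite{robust} under direct actuation. Salzano, Maffettone and di Bernardo \cite{source} combined the two settings, proposing a feedback law and a mass requirement that is linear in the perturbation bound. Their controller needs the whole follower density at every instant, which they list as a limitation. Sensing requirements have been studied for directly actuated agents, through distributed estimation \cite{distributed} and through local controllers \cite{emerick}. Those controllers still measure the population.

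Two questions remain. How much robustness survives if the followers are not measured at all? Can the guarantee be extended from the population to each of its members? The second question matters for heterogeneous populations, whose total density may be correct while different types of agents occupy different regions. Leaders at rest are of no help. Whatever their mass, the perturbation $-k\sin x$ multiplies the stationary density by a factor proportional to $\ee^{k\cos x/D}$, where $D$ is the diffusion coefficient.

We show that, in the mean-field version of the model of \cite{source}, both questions have the same answer. For perturbations bounded by $k$, a positive Lipschitz target, $1<p<\infty$ and large $M$, the optimal worst-case $\mathcal L^p$ error is within constant factors of
\begin{equation}\label{eq:rate}
\epsilon_p(M)=\Big(\frac kD\Big)^{1/2}\Big(\frac DM\Big)^{1/(4p)} .
\end{equation}
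Thus a small $\mathcal L^2$ error $\eta$ costs a leader mass of order $k^4D^{-3}\eta^{-8}$. As in \cite{source}, the leaders' speed is not constrained. The perturbations may depend on time and on all the agents, and we do not reduce them to constant bounding drifts. The upper bound also holds for finitely many agents.

Several earlier ideas are related to our construction. Incompressible stirring can accelerate diffusion and suppress aggregation without feedback \cite{ckrz,kx}, but the only incompressible flows on the circle are rotations. We use compression instead, as squeeze fields do in sensorless manipulation \cite{squeeze}. Our elementary step splits one trap into two, as in experiments on symmetry breaking \cite{roldan}. The accumulation of splitting errors is estimated by the local divergence method for load balancing \cite{rsw}. To our knowledge, none of these works gives either side of \eqref{eq:rate}.

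\section{Mathematical modeling}

\subsection{Microscopic model}
On $\Omega=\mathbb R/2\pi\mathbb Z$, the model of \cite{source} has $N^L$ leaders and $N^F$ followers:
\begin{subequations}\label{eq:micro}
\begin{align}
\dd x_j^L&=[u_j+h_j(t,X^L)]\,\dd t,\\
\dd x_i^F&=\Big[\sum_{j=1}^{N^L}f(x_i^F-x_j^L)+g_i(t,X^F)\Big]\dd t\nonumber\\
&\qquad+\sqrt{2D}\,\dd W_i .
\end{align}
\end{subequations}
Here $X^L,X^F$ collect the positions, $u_j$ are the inputs, and $W_i$ are independent Wiener processes. The unknown perturbations satisfy $|h_j|\le r$ and $|g_i|\le k$, and $k,D>0$. The kernel, with interaction length $\ell>0$, is given by $f(0)=0$ and
\begin{equation}\label{eq:kernel}
f(x)=\frac{\sinh((\pi-x)/\ell)}{\sinh(\pi/\ell)},\qquad 0<x<2\pi .
\end{equation}

\subsection{Macroscopic model}
A \emph{schedule} of mass $M$ is a deterministic measurable family $\rho^L(t)$ of nonnegative measures of mass $M$. Atoms are allowed. Its field is $v=f*\rho^L$, so $|v|\le M$. A \emph{follower} is a process, on any filtered probability space and with any initial law, such that
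\begin{equation}\label{eq:follower}
\dd x=[v(x,t)+g(t)]\,\dd t+\sqrt{2D}\,\dd W,
\end{equation}
where $g$ is progressively measurable and $|g|\le k$. For $t>0$ its law has a density $\rho(t)$, by Girsanov's theorem. If $g$ is a function of $x$ and $t$, then
\begin{equation}\label{eq:fp}
\rho_t+[\rho(v+g)]_x=D\rho_{xx}.
\end{equation}
We write $S_{s,t}$ for the solution operator of \eqref{eq:fp} with $g=0$. It is positive and contracts $\mathcal L^1$. The standard facts of stochastic calculus used below can be found in \cite{ry}.

\subsection{Problem statement}
Fix a positive Lipschitz probability density $\bar\rho$. We study
\begin{equation}\label{eq:E}
E_p(M)=\inf_{\rho^L}\ \sup_{\text{followers}}\ \limsup_{t\to\infty}\|\rho(t)-\bar\rho\|_p ,
\end{equation}
where the infimum is over schedules of mass $M$.

\begin{remark}\label{rem:meaning}
The quantity $E_p$ has two meanings. First, it is the optimal error of the population density when the followers are not observed. Indeed, that density is an average of individual densities, and these may all coincide. Second, it is the optimal error of an individual follower in the mean-field model when density feedback is allowed. Any well-posed closed loop of that model produces a schedule, and changing the perturbation of a single follower does not change this schedule.
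\end{remark}

\section{Minimum leader mass for a given accuracy}\label{sec:lower}

A density can resist perturbations only if it has high peaks, and the leader mass limits how narrow these peaks can be. We begin with the second fact.

\begin{lemma}\label{lem:smooth}
Let $v$ be bounded, with $v_x\ge-\Lambda$ in distributions, and let $w=\sqrt{D/\Lambda}\le1$. Then
\begin{align}
\|S_{s,t}F\|_\infty&\le \ee^{\Lambda(t-s)}\|F\|_\infty,\label{eq:s1}\\
\|S_{s,t}F\|_\infty&\le \|F\|_1/w\quad\text{if }t-s\ge1/\Lambda.\label{eq:s2}
\end{align}
In particular, for all $t\ge s$,
\begin{equation}\label{eq:s3}
\|S_{s,t}F\|_\infty\le \ee\|F\|_\infty+\|F\|_1/w .
\end{equation}
\end{lemma}
\begin{proof}
We may take $F\ge0$. We may also mollify $v$ in $x$, since this preserves the hypothesis and the laws converge by Girsanov's theorem. Let $Q$ solve $Q_t+vQ_x=DQ_{xx}$ on $\mathbb R$, with $Q(\cdot,s)$ a primitive of $F$. Then $Q_x=S_{s,t}F$ and $Q(x,t)=\EE\,Q(\xi_{t-s},s)$, where
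\[
\dd\xi_\theta=-v(\xi_\theta,t-\theta)\,\dd\theta+\sqrt{2D}\,\dd W,\qquad \xi_0=x.
\]
Couple the processes started at $x$ and $x+\Delta_0$ by reflection \cite{lr}: drive them by opposite noises until they meet, and keep them together afterwards. Before they meet, their gap satisfies
\[
\ee^{-\Lambda\theta}\Delta_\theta\le\Delta_0-\sqrt{8D}\int_0^\theta \ee^{-\Lambda\theta'}\dd W .
\]
Stopping the right-hand side at zero gives $\EE\Delta_\theta\le\ee^{\Lambda\theta}\Delta_0$. At $\theta=1/\Lambda$ the unstopped martingale has variance at least $3w^2$. The reflection principle therefore gives $\PP(\Delta_{1/\Lambda}>0)\le\Delta_0/(2w)$.

The increment of $Q(\cdot,s)$ over an interval of length $\Delta$ is at most $\|F\|_\infty\Delta$, which proves \eqref{eq:s1}. It is also at most $\|F\|_1(\one_{\Delta>0}+\Delta/2\pi)$. Since $1/(2w)+\ee/(2\pi)\le1/w$, this proves \eqref{eq:s2} for $t-s=1/\Lambda$. Longer times follow by $\mathcal L^1$ contraction.
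\end{proof}

The kernel jumps upwards at the origin, and elsewhere $f_x\ge-\coth(\pi/\ell)/\ell$. Hence Lemma~\ref{lem:smooth} applies to every schedule of mass $M\ge\pi D$, with $\Lambda=M\coth(\pi/\ell)/\ell\ge D$. We use this $\Lambda$ for the rest of the section.

\subsection{Arbitrary schedules}

\begin{theorem}\label{thm:lower}
There is $c>0$, depending only on $\ell$, such that for $1\le p\le\infty$ and $M\ge\pi D$,
\[
E_p(M)\ge c\min\Big\{1,\ \frac{k}{D\|\bar\rho\|_\infty},\ \epsilon_p(M)\Big\}.
\]
Only perturbations of the form $g(x,t)$ are needed. In particular, $E_\infty(M)$ does not tend to zero.
\end{theorem}
\begin{proof}
Take a schedule whose worst-case error is less than $\eta$, and let $\sigma$ be the density of an unperturbed follower. Interpolating \eqref{eq:s1} and \eqref{eq:s2} shows that $S_{t,t+1/\Lambda}$ maps $\mathcal L^p$ to $\mathcal L^\infty$ with norm at most $\ee w^{-1/p}$. Writing $\sigma=\bar\rho+(\sigma-\bar\rho)$, we find $t_1$ such that
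\begin{equation}\label{eq:H}
\|\sigma(t)\|_\infty\le H:=\ee\big(\|\bar\rho\|_\infty+\eta w^{-1/p}\big),\quad t\ge t_1 .
\end{equation}

Let $Y$ be the mass coordinate of $\sigma$, that is, the solution of
\begin{equation}\label{eq:Y}
Y_t+vY_x=DY_{xx}
\end{equation}
starting from a primitive of $\sigma(t_1)$. Then $Y_x=\sigma$ and $Y(x+2\pi,t)=Y(x,t)+1$. The energy estimate for \eqref{eq:fp} shows that $Y_t$ and $Y_{xx}$ are locally square integrable, so the chain rule applies. Put
\[
a=\min\Big\{\frac12,\frac{k}{4\pi DH}\Big\},\qquad m(y)=1+a\cos2\pi y,
\]
and define, for $t\ge t_1$,
\begin{equation}\label{eq:g}
g=D\sigma\,m'(Y)/m(Y).
\end{equation}
This function is periodic in $x$, and $|g|\le4\pi aDH\le k$. By \eqref{eq:Y}, the function $Q=\int_0^Y m(y)\,\dd y$ satisfies
\[
Q_t+vQ_x-DQ_{xx}=-Dm'(Y)\sigma^2=-gQ_x .
\]
Thus $Q_x=\sigma m(Y)$ is a probability density that solves \eqref{eq:fp}. The substitution $y=Y(x,t)$ gives
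\[
\|\sigma m(Y)-\sigma\|_1=2a/\pi\qquad\text{for all }t\ge t_1 .
\]

Any two probability solutions of \eqref{eq:fp} merge in $\mathcal L^1$. Indeed, the difference of two independent copies of the diffusion is a Brownian motion with bounded drift, so the copies meet on the circle almost surely. Hence the density of a follower perturbed by \eqref{eq:g} from time $t_1$ on approaches $\sigma m(Y)$. Since $\|\cdot\|_1\le2\pi\|\cdot\|_p$, we obtain $2a/\pi\le4\pi\eta$. Therefore either $\eta\ge1/(4\pi^2)$, or
\[
\eta\big(\|\bar\rho\|_\infty+\eta w^{-1/p}\big)\ge\frac{k}{8\pi^3\ee D}.
\]
In the second case one of the two terms on the left is at least half of the right-hand side, which gives the claim.
\end{proof}

\begin{remark}
The same computation works with $-a$ in place of $a$. Two halves of a population can therefore keep the densities $\sigma(1\pm a\cos2\pi Y)$ forever, while their average evolves exactly as if there were no perturbation. A measurement of the total density cannot detect this.
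\end{remark}

\subsection{Schedules that keep the whole circle occupied}

A stronger bound holds if the followers' densities may never become small.

\begin{theorem}\label{thm:floor}
Let $1\le p<\infty$, $\gamma>0$ and $M\ge\pi D$. Suppose that, for some schedule of mass $M$ and some $t_0$, every follower satisfies $\rho(t)\ge\gamma$ and $\|\rho(t)-\bar\rho\|_p\le\eta$ for all $t\ge t_0$. Then
\[
\eta\ge c\,M^{-\max\{3-p,0\}/(8p)},
\]
where $c>0$ depends only on $p,\gamma,k,D,\ell$ and $\bar\rho$.
\end{theorem}
\begin{proof}
We may assume $\eta\le1$. Take $\sigma$, $Y$ and $t_1\ge t_0$ as in the previous proof, and set
\[
R=\sup_{t\ge t_1}\int_\Omega\sigma^3\dd x,\qquad T=t_1+\frac1{16\pi^2DR}.
\]
Let $\psi=\cos2\pi Y$. Let $\phi$ solve $\phi_t+v\phi_x+D\phi_{xx}=0$ with $\phi(T)=\psi(T)$. Equation \eqref{eq:Y} gives $\sigma(\psi_t+v\psi_x+D\psi_{xx})=D(\sigma\psi_x)_x$. Integration by parts then yields
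\[
\frac{\dd}{\dd t}\int\phi^2\sigma=2D\int\phi_x^2\sigma,\qquad
\frac{\dd}{\dd t}\int\phi\psi\sigma=D\int\phi_x\psi_x\sigma .
\]
Both differentiated integrals equal $1/2$ at time $T$. The first identity gives $D\int_{t_1}^T\!\int\phi_x^2\sigma\le1/4$. Since $|\psi_x|\le2\pi\sigma$, the second identity and the Cauchy--Schwarz inequality give, on $[t_1,T]$,
\[
\int\phi\psi\sigma\ge\frac12-\pi\sqrt{DR(T-t_1)}=\frac14 .
\]
Now $\int\psi\sigma=0$ and $\int|\psi|\sigma\le1$. So $\phi(t)$ has oscillation at least $1/2$, and $\int|\phi_x|\ge1$.

Perturb the follower by $g=k\,\mathrm{sign}\,\phi_x$ during $[t_1,T]$ only. Then
\[
4\pi\eta\ge\int\phi(T)(\rho-\sigma)(T)=k\int_{t_1}^T\!\!\int|\phi_x|\rho\ge\frac{k\gamma}{16\pi^2DR}.
\]
If $p\ge3$, then $R$ is bounded and the claim follows. If $p<3$, we use $\|F\|_3^3\le\|F\|_p^p\|F\|_\infty^{3-p}$ with $F=\sigma-\bar\rho$. Together with \eqref{eq:H}, this gives $R\le C(1+\eta^3w^{-(3-p)/p})$. Hence $\eta\ge c\,w^{(3-p)/(4p)}$.
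\end{proof}

For every $p>1$, this bound is of larger order than \eqref{eq:rate}. An optimal schedule must therefore create nearly empty regions. In the next section they act as walls.

\section{Control design}\label{sec:design}

\begin{theorem}\label{thm:upper}
Let $1<p<\infty$. There are $C=C(p,\bar\rho)$ and $M_0=M_0(p,\bar\rho,k,D,\ell)$ with the following property. For each $M\ge M_0$ there is a smooth, positive, time-periodic schedule of mass $M$ such that every follower satisfies
\[
\|\rho(t)-\bar\rho\|_p\le C\epsilon_p(M)\qquad\text{for all }t\ge T_* .
\]
The time $T_*$ is bounded by a power of $M$. The schedule solves $\rho^L_t+(\rho^Lu)_x=0$ for a smooth periodic $u$.
\end{theorem}

With Theorem~\ref{thm:lower}, this establishes \eqref{eq:rate}. Letting $p$ decrease to $1$ also gives $E_1(M)=M^{-1/4+o(1)}$.

The proof occupies this section. We divide the circle into cells of equal target mass. Two adjacent cells are merged, squeezed into a narrow peak and split again. The perturbation can hardly bias this split, so repeated splits equalize the cells. To keep the error small at every instant, only one pair is squeezed at a time, and walls between cells are present in only a small part of the circle.

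\subsection{Choice of the parameters}
Fix $\alpha$ with $\max\{1,p-1\}<\alpha<p$, and set
\begin{gather*}
\Lambda=\frac M{2\pi},\quad w=\sqrt{\frac D\Lambda},\quad \kappa=\frac kD,\quad \epsilon=\sqrt\kappa\,w^{1/(2p)},\\
\lambda=\log\frac1w,\quad\delta=\lambda w,\quad n=2\lceil\epsilon^{-\alpha}\rceil,\\
B=\Big\lceil\frac{\epsilon}{\kappa wn}\Big\rceil,\quad N=nB,\quad\tau=\frac{\lambda^2}{Dn^2}.
\end{gather*}
Then $\epsilon\le2\epsilon_p(M)$. As $M\to\infty$, we have $w\asymp\epsilon^{2p}$ and $B\asymp\epsilon^{1+\alpha-2p}\to\infty$. Consequently, for every fixed $j$,
\begin{subequations}\label{eq:scales}
\begin{gather}
N\kappa w\sim\epsilon,\qquad N^{-1}w^{1/p-1}\sim\epsilon,\label{eq:balance}\\
\lambda^j/n=o(\epsilon),\qquad\lambda^j(n+B)w=o(\epsilon^p).\label{eq:small}
\end{gather}
\end{subequations}
We take $M$ large throughout. In particular, $N\delta\le\lambda^2\epsilon\to0$, $k\le\Lambda\delta/16$ and $\Lambda\tau\to\infty$.

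In this section, the constants $c,C$ and those in $O(\cdot)$ depend only on $p$ and $\bar\rho$. A quantity is \emph{negligible} if it decays faster than every power of $M$, uniformly over followers. An example is $\ee^{-c\lambda^2}$. A sum of polynomially many negligible terms is negligible. A function that is negligible in $\mathcal L^1$ and bounded by a power of $M$ is negligible in $\mathcal L^p$.

\subsection{Fields and deconvolution}
Divide $\Omega$ into $N$ arcs of target mass $1/N$, called \emph{cells}. Group them into $n$ \emph{blocks} of $B$ consecutive cells. Cells and blocks have lengths comparable to $1/N$ and $1/n$, respectively. The ratio of the lengths of adjacent cells tends to one uniformly.

A \emph{configuration} is a partition of $\Omega$ into arcs, called \emph{pens}, whose endpoints are called \emph{walls}. Our pens will be blocks, cells, unions of two cells, or halves of such unions. Each pen $I$ is either \emph{held}, in which case $d_I=\delta$, or \emph{squeezed}, in which case $d_I=|I|/2$. Let $z(x)$ be the distance from $x$ to the nearest wall. On $I$, define
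\begin{equation}\label{eq:field}
v=\Lambda(d_I-z)_+z_x,\qquad \mu_I\propto\ee^{-(d_I-z)_+^2/(2w^2)},
\end{equation}
where $\mu_I$ is normalized to be a probability density supported on $I$.

In a squeezed pen, $v$ is a linear restoring field of slope $-\Lambda$, and $\mu_I\le1/w$. In a held pen, $\mu_I$ is constant on $\{z\ge\delta\}$, with a value between $1/|I|$ and $1/(|I|-2\delta)$. Write $\bar\rho(I)$ for the target mass of $I$. On a held pen we then have
\begin{equation}\label{eq:flat}
|\bar\rho(I)\mu_I-\bar\rho|\le C\big(|I|+\delta/|I|\big)+C\one_{\{z<\delta\}} .
\end{equation}
The first term is $O(\epsilon)$ for a block and $O(\lambda^2\epsilon)$ for a cell.

The field \eqref{eq:field} has zero mean on each pen and jumps upwards at the walls, so $v_x\ge-\Lambda$. Its zero-mean primitive satisfies $|V|\le\Lambda\max_I d_I^2/2\le\Lambda\ell^2/2$. Following \cite{leader,source}, put
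\begin{equation}\label{eq:deconv}
\rho^L=\Lambda+\frac{v_x}2-\frac V{2\ell^2}\ \ge\ \frac\Lambda4 .
\end{equation}
This measure has mass $M$. Moreover $f*\rho^L=v$, because $\int_\Omega f\ee^{-\mathrm ijx}\dd x=-2\mathrm ij/(j^2+\ell^{-2})$ for $j\in\mathbb Z$.

\subsection{The periodic schedule}
A \emph{phase} is an interval of duration $\tau$ during which the configuration is fixed. Given numbered objects, an odd \emph{round} treats the pairs $(1,2),(3,4),\dots$ one after another. An even round treats $(2,3),(4,5),\dots$ in the same way.

A \emph{cell exchange} acts on two adjacent held cells $J,J'$ and leaves the other pens unchanged. It has three phases:
\begin{enumerate}
\item $U=J\cup J'$ is one squeezed pen;
\item the two halves of $U$ are squeezed pens;
\item $J$ and $J'$ are held pens again.
\end{enumerate}

A \emph{block exchange} acts on two adjacent blocks, while every other block is a held pen. In an opening phase, the $2B$ cells of the two blocks become held pens. Then $\lceil B^2\lambda^2\rceil$ alternating rounds of cell exchanges are performed along this path of $2B$ cells. In a closing phase, the two blocks become held pens again.

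One period consists of an odd and an even round of block exchanges around the cycle of $n$ blocks. It has polynomially many phases. We first analyze this switching schedule, and smooth it in Sec.~\ref{sec:leaders}.

\subsection{Followers' behavior during one phase}
To \emph{remove the perturbation} on $[s,t]$ means to pass, by Girsanov's theorem, to the measure $\PP^0$ that agrees with $\PP$ up to time $s$ and under which the follower is unperturbed on $[s,t]$. Its density under $\PP^0$ is denoted by $\rho^0$.

\begin{lemma}\label{lem:gir}
Remove the perturbation on $[s,t]$, where $1/\Lambda\le t-s\le2\tau$.

(a) Probabilities conditional on the past at time $s$ change by at most $Ck\sqrt{(t-s)/D}$.

(b) Up to negligible terms, $|\PP(A)-\PP^0(A)|\le\epsilon\,\PP^0(A)$ for every event $A$, and $\|\rho(t)-\rho^0(t)\|_p\le\epsilon\|\rho^0(t)\|_p$.
\end{lemma}
\begin{proof}
The density $Z=\dd\PP/\dd\PP^0$ is the stochastic exponential of a $\PP^0$-martingale with quadratic variation at most $\omega^2=k^2(t-s)/(2D)\le(\kappa\lambda/n)^2$. The conditional second moment of $Z-1$ is at most $\ee^{\omega^2}-1$, which gives (a). Every fixed moment of $Z$ is bounded.

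The martingale exceeds $\kappa\lambda^2/n$ in absolute value with probability at most $2\ee^{-\lambda^2/2}$. By \eqref{eq:small}, it follows that $|Z-1|\le\epsilon+Z'$, where $Z'\ge0$ has negligible $p$-th moment. This gives the first part of (b). For the second, use
\[
\rho(y,t)=\rho^0(y,t)\,\EE^0[Z\mid x(t)=y],
\]
Jensen's inequality, and the bound $\rho^0(t)\le1/w$ from \eqref{eq:s2}.
\end{proof}

Call a point \emph{safe} if $z\ge\delta/2$. For a given follower and phase, let $q_I$ be the probability of being in pen $I$ at the end of the phase. Our estimates are uniform over followers, so they also hold conditionally on the past.

\begin{lemma}\label{lem:phase}
The following hold in every phase.

(a) Outside a negligible event, the follower is safe from time $7/\Lambda$ after the start until the end, and it touches no wall at distance at least $\delta/2$ from its starting point.

(b) If the perturbation is removed from mid-phase on, the final density is $\sum_Iq_I\mu_I$ up to a negligible $\mathcal L^1$ error. An unperturbed density starting from $\mu_I$ stays negligibly close to $\mu_I$ in $\mathcal L^1$.

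(c) The probability of ending in a squeezed pen, farther than $\delta$ from its center, is negligible.
\end{lemma}
\begin{proof}
(a) Since $z_x=\pm1$, the process $\widetilde W=\int z_x(x)\,\dd W$ is a Wiener process. Cut the phase into intervals of length $1/\Lambda$. Outside a negligible event, $\sqrt{2D}\,\widetilde W$ oscillates by at most $\delta/32$ on each of them. Then, for all $s<t$ in the phase,
\[
\sqrt{2D}\,|\widetilde W(t)-\widetilde W(s)|\le\frac\delta{16}\big(1+\Lambda(t-s)\big).
\]
Apply the It\^o--Tanaka formula to $z(x(\cdot))$ on an interval $[s,t]$ on which $z\le3\delta/4$. No pen center is visited, and the local times at the walls contribute nonnegative terms. The drift is at least $\Lambda\delta/4-k\ge3\Lambda\delta/16$. Hence
\[
z(x(t))-z(x(s))\ge-\frac\delta{16}+\frac{\Lambda\delta}8(t-s).
\]
So $z$ is at least $3\delta/4$ at some time before $7/\Lambda$, and never falls below $11\delta/16$ afterwards. Before that time, the follower can touch only the wall nearest to its starting point. It cannot touch even this wall if it starts with $z\ge\delta/2$.

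(b) By (a), outside a negligible event the follower is safe at mid-phase and is already in its final pen. By the proof of (a), an unperturbed follower starting at a safe point of $I$ agrees, outside a negligible event, with the diffusion reflected at the ends of $I$. That diffusion has invariant density $\mu_I$.

Consider two independent reflected copies. Since $v$ is nonincreasing on $I$ and reflection reduces their gap, the gap is dominated by a Brownian motion of variance $4Dt$ until they meet. They therefore meet within time $|I|^2/D$ with probability at least $c$, wherever they start. Since $D\tau/|I|^2\ge c\lambda^2$, the first claim follows. The second follows from the invariance of $\mu_I$, because unsafe points have negligible $\mu_I$-measure.

(c) Combine (b), the Gaussian tail of $\mu_I$, and Lemma~\ref{lem:gir}(b).
\end{proof}

\subsection{Balancing cells and blocks}

The next lemma shows that the bias of a split is governed by the width $w$ of the peak, which is much smaller than a cell.

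\begin{lemma}\label{lem:split}
Suppose that a follower starts a cell exchange at a safe point of $J\cup J'$. Outside a negligible event it ends in $J\cup J'$, and each of the two cells has conditional probability $1/2+O(\kappa w)$.
\end{lemma}
\begin{proof}
Start time at zero, put the origin at the center of $U$, and let $J'$ be the right-hand cell. We ignore negligible events. By Lemma~\ref{lem:phase}, the follower stays in $U$, and its sign is constant on $[\tau+7/\Lambda,2\tau]$. At time $2\tau$ it is within $\delta$ of $-|U|/4$ or $|U|/4$. Since $|J|/|J'|\to1$, these positions are safe points of $J$ and $J'$, respectively, in the third phase. So the follower ends in $J'$ exactly when $x(\tau+7/\Lambda)>0$.

In the first phase the field on $U$ is $-\Lambda x$. Variation of constants gives $x(\tau)=G+\zeta$, where
\[
G=\sqrt{2D}\int_0^\tau\ee^{-\Lambda(\tau-s)}\dd W,\qquad|\zeta|\le\frac{2k}\Lambda=2\kappa w^2 .
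\]
The variable $G$ is a centered Gaussian of variance $w^2(1-\ee^{-2\Lambda\tau})$, independent of the past at time zero. The variable $\zeta$ may depend on $G$.

Consider the unperturbed diffusion on $\mathbb R$ with drift $\Lambda(\frac{|U|}4\mathrm{sign}\,x-x)$, which agrees on $U$ with the field of the second phase. Let $\varphi(y)$ be the probability that it is positive at time $7/\Lambda$ when started at $y$. The function $\varphi$ is nondecreasing, because two copies can be kept together once they meet. By symmetry, $\varphi(y)+\varphi(-y)=1$. Lemma~\ref{lem:gir}(a) gives
\[
\PP\big(x(\tau+7/\Lambda)>0\big)=\EE\varphi(G+\zeta)+O(\kappa w).
\]
By monotonicity, the expectation lies between the two values $\EE\varphi(G\pm2\kappa w^2)$. A shift by $2\kappa w^2$ changes the law of $G$ by $O(\kappa w)$ in total variation, and $\EE\varphi(G)=1/2$.
\end{proof}

We next bound the accumulation of these errors, following the method of \cite{rsw}.

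\begin{lemma}\label{lem:avg}
Let $K$ be even, and arrange the entries of $q^0\in\mathbb R_{\ge0}^K$, with mean $\bar q$, on a path or a cycle. Apply alternating rounds of the updates
\begin{equation}\label{eq:update}
(q_j,q_{j+1})\mapsto\frac{q_j+q_{j+1}}2\,(1+\theta,1-\theta),
\end{equation}
where $\theta\in[-\beta,\beta]$ is arbitrary at each update. If $K\beta$ is smaller than an absolute constant, then after $s$ rounds, and throughout the next one,
\[
\|q-\bar q\|_\infty\le C\ee^{-cs/K^2}\|q^0-\bar q\|_\infty+CK\beta\bar q .
\]
\end{lemma}
\begin{proof}
Joining a path to its mirror image reduces the problem to a cycle. When all $\theta$ vanish, $s\ge1$ rounds act by a doubly stochastic matrix. Each row is the binomial law with parameters $s-1$ and $1/2$, spread over consecutive pairs and wrapped around the cycle. By unimodality, the sum of the absolute differences of adjacent entries in a row is at most $C/\sqrt{s+1}$. This also holds for $s=0$. Hence, for $s=s_0:=C_0K^2$ with $C_0$ a large integer, each row is within $1/2$ of the uniform law in $\ell^1$.

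The error made in one round is a combination of the vectors $(1,-1)$ on disjoint adjacent pairs, with coefficients at most $\beta\|q\|_\infty$. After $s$ further rounds it contributes at most $C\beta\|q\|_\infty/\sqrt{s+1}$ to any entry. The total contribution of at most $s_0$ rounds is thus at most $C_1K\beta\max\|q\|_\infty$, with the maximum taken over these rounds.

Assume $C_1K\beta\le1/8$, and let $\Delta_s$ be the value of $\|q-\bar q\|_\infty$ after $s$ rounds. Then $\max\|q\|_\infty\le2(\bar q+\Delta_0)$, and so
\begin{align*}
\Delta_{s_0}&\le\tfrac34\Delta_0+2C_1K\beta\bar q,\\
\Delta_s&\le\tfrac54\Delta_0+2C_1K\beta\bar q\qquad(s\le s_0).
\end{align*}
Iteration proves the claim at the ends of rounds. During a round, each entry has either its old or its new value.
\end{proof}

\begin{lemma}\label{lem:mass}
In every phase after the first $\lceil n^2\lambda^2\rceil+1$ periods, each pen $I$ satisfies
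\[
\begin{array}{ll}
q_I=\bar\rho(I)(1+O(\epsilon))&\text{if $I$ is a held block},\\
q_I=\bar\rho(I)(1+O(\lambda^2\epsilon))&\text{if $I$ is a held cell},\\
q_I\le3/N&\text{if $I$ is squeezed}.
\end{array}
\]
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:phase} and~\ref{lem:split}, a cell exchange acts on the cell probabilities as in \eqref{eq:update} with $\beta=C\kappa w$, up to a negligible error. For fixed $\theta$, the map \eqref{eq:update} contracts $\ell^1$, so these negligible errors at most add up.

Apply Lemma~\ref{lem:avg} with $K=2B$. At the end of the cell rounds of a block exchange, the $2B$ cell probabilities are equal up to a relative error $O(B\kappa w)$ and a negligible term. In the opening and closing phases, only negligible probability crosses the block boundaries. A block exchange therefore acts on the block probabilities as in \eqref{eq:update} with $\beta=CB\kappa w$, again up to a negligible error.

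Now apply Lemma~\ref{lem:avg} with $K=n$. By \eqref{eq:balance}, $K\beta=O(\epsilon)$. After $\lceil n^2\lambda^2\rceil$ periods the initial deviation is negligible, which proves the claim for blocks. At later times we use only the last $\lceil n^2\lambda^2\rceil$ complete periods and the current one. Thus only polynomially many negligible errors are ever added.

For cells, remove the perturbation from the middle of a closing phase to the end of the following opening phase. By Lemma~\ref{lem:phase}(b) and \eqref{eq:flat}, each cell has $\PP^0$-probability $N^{-1}(1+O(\epsilon))+O(\delta)$ at the switch. The density at that time is bounded by $C$ up to a negligible $\mathcal L^1$ error. So Lemma~\ref{lem:phase}(a) shows that each cell probability changes by $O(\delta)$ during the opening phase. Since $N\delta\le\lambda^2\epsilon$, Lemma~\ref{lem:gir}(b) gives the claim at the end of that phase. Lemma~\ref{lem:avg} preserves it throughout the block exchange. Finally, a squeezed pen carries at most the probability of two cells, plus a negligible term.
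\end{proof}

\subsection{Error analysis}\label{sec:error}
Let $T_1$ be the duration of $\lceil n^2\lambda^2\rceil+2$ periods. We prove that, for the switching schedule,
\begin{equation}\label{eq:goal}
\|\rho(t)-\bar\rho\|_p\le C\epsilon\qquad\text{for every }t\ge T_1 .
\end{equation}

Let $t_0$ be the start of the phase containing $t$, and write $S=S_{t_0,t}$. Define
\[
\mu^-=\sum_Iq_I\mu_I,\qquad\bar\mu=\sum_I\bar\rho(I)\mu_I ,
\]
where the first sum refers to the previous phase and the second to the current one. Remove the perturbation on $[t_0-\tau/2,t]$. By Lemma~\ref{lem:phase}(b), both $\rho^0(t)-S\mu^-$ and $S\bar\mu-\bar\mu$ are negligible in $\mathcal L^1$. By Lemma~\ref{lem:smooth}, they are also negligible in $\mathcal L^p$. In view of Lemma~\ref{lem:gir}(b), it suffices to show that
\begin{equation}\label{eq:reduced}
\big\|S|\mu^--\bar\mu|\big\|_p+\|\bar\mu-\bar\rho\|_p\le C\epsilon .
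\end{equation}

Let $A$ be the union of the two blocks in the current block exchange. Let $U$ be the union of the pens squeezed in either of the two phases. There are at most three such pens, and $U$ is empty or consists of two cells. Let $\Gamma$ be the $\delta$-neighborhood of the walls of both phases, so that $|\Gamma|\le C(n+B)\delta$. Lemma~\ref{lem:mass} and \eqref{eq:flat} give $|\mu^--\bar\rho|+|\bar\mu-\bar\rho|\le C\Theta$, where
\begin{align*}
\Theta&=\chi+\one_{\Gamma\setminus U}+\lambda^2\epsilon\,\one_{A\setminus U}+\epsilon,\\
\chi&=\one_U+\frac1N\sum_{I\text{ squeezed}}\mu_I .
\end{align*}
We estimate the image under $S$ of each term of $\Theta$.

\emph{The peak.} We have $\|\chi\|_1\le C/N$ and $\|\chi\|_\infty\le C/(Nw)$. By \eqref{eq:s3}, $S\chi$ satisfies the same bounds. Interpolation and \eqref{eq:balance} give
\[
\|S\chi\|_p\le CN^{-1}w^{1/p-1}\le C\epsilon .
\]

\emph{The walls and the active blocks.} For a held pen $I$ of the current phase,
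\[
\one_I\le|I|\mu_I+\one_{I\cap\{z<\delta\}} .
\]
The function $|I|\mu_I$ is at most $2$. By \eqref{eq:s3}, the image of the second term is at most $\ee+2\lambda$. Lemma~\ref{lem:phase} now shows that, up to a function negligible in $\mathcal L^p$, $S\one_I$ is bounded by $C\lambda$ and supported in $I$ and its two neighbors.

Let $F$ be any subset of the union of the held pens. Summing over these pens shows that $S\one_F\le C\lambda$ up to a negligible function. Since $\|S\one_F\|_1=|F|$, we obtain, up to a negligible term,
\[
\|S\one_F\|_p\le C\lambda|F|^{1/p}.
\]
Take $F=\Gamma\setminus U$ and $F=A\setminus U$, and recall that $|A|\le C/n$. By \eqref{eq:small},
\[
\|S\one_{\Gamma\setminus U}\|_p+\lambda^2\epsilon\|S\one_{A\setminus U}\|_p=o(\epsilon).
\]

\emph{The constant term.} We have $1\le C\bar\mu+\one_{\Gamma\setminus U}+\chi$ and $\bar\mu\le C(1+\chi)$. Since $S\bar\mu-\bar\mu$ is negligible, the previous estimates give $\|S1\|_p\le C$.

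Altogether, $\|S\Theta\|_p\le C\epsilon$. Taking $t=t_0$ also gives $\|\Theta\|_p\le C\epsilon$. This proves \eqref{eq:reduced}, and hence \eqref{eq:goal}.

\subsection{Leaders' control}\label{sec:leaders}
It remains to replace the switches by a smooth motion. Keep $M$ fixed, and mollify the periodic schedule in $x$ and $t$ at scale $\nu$. The resulting schedule $\rho^L_\nu$ is smooth and periodic, has mass $M$, and is at least $\Lambda/4$. It is transported by the smooth periodic field
\[
u(x,t)=-\frac1{\rho^L_\nu(x,t)}\int_0^x\partial_t\rho^L_\nu(y,t)\,\dd y .
\]
Moreover, $v_\nu=f*\rho^L_\nu$ tends to $v$ in $\mathcal L^4$ over one period as $\nu\to0$.

All drifts involved are bounded by $M+k$. Comparing with Brownian motion over one time unit, as in the proof of Lemma~\ref{lem:gir}, bounds all follower densities in $\mathcal L^{2p}$ for $t\ge1$. This bound may depend on $M$, but not on $\nu$, $t$ or the follower.

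Let $T_*$ be $T_1+1$ plus one period. Take a follower of $v_\nu$ and a time $t\ge T_*$. Let $s$ be the last multiple of the period not exceeding $t-T_1$. A change of measure on $[s,t]$ turns the process into a follower of $v$ from time $s$ on, so \eqref{eq:goal} applies to it. The relative entropy of the original measure with respect to the new one is
\[
\frac1{4D}\int_s^t\!\int_\Omega|v_\nu-v|^2\rho\,\dd x\,\dd t' .
\]
By the Cauchy--Schwarz inequality, this tends to zero with $\nu$, uniformly in $t$ and in the follower. Pinsker's inequality gives uniform $\mathcal L^1$ closeness of the two densities at time $t$. Interpolation with the $\mathcal L^{2p}$ bound gives the same in $\mathcal L^p$. For small $\nu$ their distance is at most $\epsilon$, which completes the proof of Theorem~\ref{thm:upper}. \hfill$\blacksquare$

\begin{remark}
The two relations in \eqref{eq:balance} explain the exponent. The first is the bias accumulated over $N$ cells, and the second is the norm of one peak. Blocks are used because walls between all $N$ cells would deplete a set of length about $N\delta$, at a cost of at least order $\epsilon^{1/p}$.
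\end{remark}

\section{Finite population effects}

The proof never averages over followers, so it also applies to the agent-based model, in which each leader has unit mass.

\begin{theorem}\label{thm:finite}
Let $1<p<\infty$ and let $N^L$ be sufficiently large. There are inputs for \eqref{eq:micro}, each depending only on time and on the position of its own leader, with the following property. For every $N^F$ and all perturbations with $|h_j|\le r$ and $|g_i|\le k$, the density $\rho_i$ of the law of each follower satisfies
\[
\limsup_{t\to\infty}\|\rho_i(t)-\bar\rho\|_p\le C\Big(\frac{k+2}D\Big)^{1/2}\Big(\frac D{N^L}\Big)^{1/(4p)} .
\]
No prescribed leader trajectories achieve a better worst-case order in $N^L$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:upper} with $M=N^L$ and with $k+2$ in place of $k$. Choose points $y_j(0)$ that divide $\rho^L(0)$ into arcs of unit mass, and let $\dot y_j=u(y_j,t)$. The arcs keep unit mass. Hence $\sum_j\delta_{y_j(t)}-\rho^L(t)$ has a primitive bounded by $1/2$. The kernel has total variation $4$ on the circle, so
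\[
\Big|\sum_jf(x-y_j(t))-v(x,t)\Big|\le2 .
\]
Lift the positions to $\mathbb R$ and use $u_j=\dot y_j-(r+1)\,\mathrm{sign}(x_j^L-y_j)$, in the sense of Filippov. The distance $|x_j^L-y_j|$ decreases at rate at least one whenever it is positive. After a finite time, therefore, $x_j^L=y_j$ for all $j$. From then on each follower satisfies \eqref{eq:follower} with a perturbation bounded by $k+2$, and Theorem~\ref{thm:upper} applies. The last claim is Theorem~\ref{thm:lower} for atomic schedules.
\end{proof}

\section{Conclusions}

For the model of \cite{source} and any positive Lipschitz target, leaders that never observe the followers can attenuate all bounded drift perturbations. For $1<p<\infty$, the optimal $\mathcal L^p$ error has order $M^{-1/(4p)}$, and the guarantee holds for the law of each follower at every time after a transient. In the mean-field model, density feedback cannot improve this individual guarantee. The lower bounds do not cover the total density under feedback, or feedback on individual positions in a finite population.

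The construction is one-dimensional. It requires a common clock, places no bound on the leaders' speed, and has a transient for which we prove only a polynomial bound. We have determined $E_1(M)$ only up to a factor $M^{o(1)}$, and we have not shown that the exponent in Theorem~\ref{thm:floor} is attained for $p<3$.

\end{document}
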